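# Consistency thresholds for $k_n$-nearest neighbor rules under label-blind adaptive sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary who observes noisy labels can make the $k_n$-nearest neighbor rule inconsistent, and the known remedy is to assume that the adversary is smoothed. We ask whether it is enough to hide the labels, so that an unsmoothed adversary observes only the predictions. Let the space be compact, the conditional label distribution continuous, $k_n\to\infty$ and $k_n=o(n)$. Majority vote still fails on an interval, for every non-decreasing $k_n$. We therefore allow any randomized function of the ranked labels of the $k_n$ nearest past instances. Up to logarithmic factors, $n^{1/3}$ neighbors are then necessary and sufficient for almost sure consistency on $[0,1]^d$ when $d\ge10$, or when $d\ge 2$ if the rule only counts votes. For consistency on all compact metric spaces, the threshold is $n^{1/2}$. The Euclidean threshold is a cost of remembering all the data: with restarts, $\omega(\log^4n)$ neighbors suffice.

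## 1 Introduction

We work in the *adaptive sampling model* of Bhattacharjee, Dasgupta and So (2025). Let $(\mathcal X,\rho)$ be a compact metric space and let $\eta:\mathcal X\to[0,1]$ be continuous. In round $n=1,2,\dots$,

- a sampler chooses an instance $X_n\in\mathcal X$,
- the learner publishes a prediction $\hat Y_n\in\{0,1\}$,
- the learner receives a fresh label $Y_n\sim\mathrm{Ber}(\eta(X_n))$.

Write $Y_n^*=\mathbb 1\{\eta(X_n)\ge1/2\}$ for the Bayes prediction. The learner is *consistent* if its mistake rate almost surely exceeds that of $Y_n^*$ by a vanishing amount. By the martingale law of large numbers, this is equivalent to
$$\lim_{N\to\infty}\frac1N\sum_{n=1}^N|2\eta(X_n)-1|\cdot\mathbb 1\{\hat Y_n\ne Y_n^*\}=0\qquad\text{a.s.}\tag{1}$$

We let the learner combine the labels of its neighbors in any way. Throughout, $k_n\to\infty$ and $k_n=o(n)$.

---
**Algorithm 1** The $k_n$-nearest neighbor rule given by functions $\varphi_n:\{0,1\}^{k_n}\to[0,1]$

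1. Receive $X_n$ and rank the stored instances by distance to it, earlier arrivals first in case of ties.
2. Predict 1 with probability $\varphi_n(Y_n^{(1)},\dots,Y_n^{(k_n)})$, where $Y_n^{(j)}$ is the label of rank $j$. If fewer than $k_n$ instances are stored, predict 0.
3. Store $(X_n,Y_n)$.
---

This class includes rank-weighted votes, and rules that choose how many of the $k_n$ labels to use after looking at them. A rule is *symmetric* if $\varphi_n$ depends only on the number $S$ of ones. Two examples are the *majority vote* $\mathbb 1\{S\ge k_n/2\}$ and the *logistic vote* with gain $\lambda_n$,
$$\sigma\big(\lambda_n(S-k_n/2)\big),\qquad\text{where }\sigma(u)=1/(1+e^{-u}).$$
*Epoch* $t$ consists of the rounds $2^t\le n<2^{t+1}$. A learner *with restarts* erases its memory before each epoch. Unless we say otherwise, learners keep all their data.

### 1.1 Between non-adaptive and adaptive sampling

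Nearest neighbor methods need no assumption on how instances are distributed if they are chosen independently of the label noise (Kulkarni and Posner, 1995). Bhattacharjee et al. (2025) show that a sampler who sees the labels can instead run a binary search on pure noise. This sorts the labels, with zeros on one side and ones on the other, and defeats majority vote. Their Theorem 2 restores consistency, with $k_n=\omega(\log n)$, for samplers whose conditional densities are uniformly bounded.

Their counterexample uses each label as soon as it is drawn. One might therefore hope to drop smoothness by withholding the labels.

**Definition 1** (Label-blind sampler). A sampler is *label-blind* if $X_n$ is a function of $\hat Y_1,\dots,\hat Y_{n-1}$ and private randomness. It may know $\eta$ and the rule.

Predictions still leak labels, however. As the neighbors' labels change from all zeros to all ones, some single change moves the prediction probability by about $1/k$ or more. So about $k^2$ well-placed instances reveal one label. A binary search reads about $k$ labels in succession, which suggests a threshold at $k^3\approx n$. We show that this is correct in fixed dimension, and that in infinite dimension the labels can be read in parallel.

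### 1.2 Main results

Hiding the labels does not rescue majority vote, with or without restarts.

**Proposition 2** (Inconsistency of majority vote). *There is a continuous $\eta$ on $[0,1]$ such that, for every non-decreasing $(k_n)_n$, some label-blind sampler makes majority vote violate (1) with probability one. The same holds with restarts.*

Our main lower bound applies to randomized rules. We first set aside those that fail without any adaptivity.

**Definition 3** (Sound rule). Let $Z_{n,p}$ be a vector of $k_n$ independent $\mathrm{Ber}(p)$ bits. A rule is *sound* if $\frac1N\sum_{n\le N}\mathbb E\,\varphi_n(Z_{n,p})\to\mathbb 1\{p>1/2\}$ for all $p\in[0,1]\setminus\{1/2\}$.

By (1) and bounded convergence, an unsound rule is inconsistent for some constant $\eta$ and a constant instance sequence.

**Theorem 4** (Lower bounds). *There is a compact set $\mathcal H\subset\ell^2$ for which the following holds. Fix a sound rule, and suppose one of:*

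*(a) $\mathcal X=[0,1]^d$ with $d\ge2$, the rule is symmetric, and $k_n^3\log n=o(n)$;*

*(b) $\mathcal X=[0,1]^d$ with $d\ge10$, and $k_n^3\log n=o(n)$;*

*(c) $\mathcal X=\mathcal H$, and $k_n^2\log n=o(n)$.*

*For all $p\in(1/2,1)$ and $\delta\in(0,1)$, there are a continuous $\eta$ and a label-blind sampler such that, with probability at least $1-\delta$, we have $\eta(X_n)=p$ for all large $n$ and*
$$\lim_{N\to\infty}\frac1N\sum_{n=1}^N\mathbb 1\{\hat Y_n\ne Y_n^*\}=1.$$
*When $\eta\equiv p$, the same sampler achieves this with positive probability.*

Both conditions on $k_n$ are optimal up to logarithmic factors.

**Theorem 5** (Consistency of the logistic vote). *The logistic vote is consistent for every continuous $\eta$ and every label-blind sampler in each of these cases:*

*(a) $\mathcal X\subset\mathbb R^d$ is compact, $k_n^3=\omega(n\log^2n)$, and $\lambda_n=(n\log^2n)^{-1/3}$;*

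*(b) $\mathcal X$ is any compact metric space, $k_n^2=\omega(n\log^2n)$, and $\lambda_n=(k_n\sqrt n\log n)^{-1/2}$.*

Thus secrecy of the labels can replace smoothness, but the required number of neighbors rises from logarithmic to polynomial. For example, the usual choice $k_n\asymp n^{2/(d+2)}$ for Lipschitz $\eta$ is too small for every symmetric rule once $d\ge5$.

The sampler in Theorem 4 starts with finitely many correct labels and uses them to keep learning new ones forever. Erasing the memory breaks this chain.

**Theorem 6** (Consistency with restarts). *Let $\mathcal X\subset\mathbb R^d$ be compact. Let $k_n=\omega(\log^4n)$ be constant on epochs, and let $\lambda_n=k_n^{-3/4}$. The logistic vote with restarts is consistent for every continuous $\eta$ and every label-blind sampler.*

**Scope.** Theorem 4 concerns Algorithm 1 and not arbitrary learners. In its high-probability statement, $\eta$ depends on the rule and on $\delta$. We leave open the logarithmic gaps, the threshold for $d=1$, non-symmetric rules for $2\le d\le9$, and the effect of restarts in general metric spaces.

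### 1.3 Related work

The closest work is Bhattacharjee et al. (2025). Their Proposition 7 treats majority vote against a sampler who sees the labels, and gives an almost sure disagreement rate with limit superior at least $(1-p)/8$. We borrow their binary search and their division of consistency into statistical and geometric convergence. Instances that approach a target geometrically, and packing bounds applied scale by scale, appear in Dasgupta and So (2024).

Several of our tools come from privacy and adaptive data analysis. Dwork et al. (2015) and Bassily et al. (2016) show that noisy answers prevent overfitting, and Marchant and Rubinstein (2024) treat growing i.i.d. datasets. Lemma 10 combines the moment calculation of concentrated differential privacy (Bun and Steinke, 2016; Cesar and Rogers, 2021) with posterior arguments in the style of Rogers et al. (2016) and Jung et al. (2020). Noisy votes are standard in private prediction (Dwork and Feldman, 2018; Zhu et al., 2020). Section 5 uses per-point accounting (Feldman and Zrnic, 2021) and the principle behind the sparse vector technique, that predictable answers leak little. Li et al. (2015) insert records with chosen labels to make one record decide a nearest neighbor vote. Our parallel reading procedure is a correlation attack in the spirit of Dinur and Nissim (2003) and Steinke and Ullman (2015).

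The exponent $1/2$ is familiar from that literature. Our setting differs in that every query becomes a data point, whose position the sampler controls and whose label it does not. The exponent $1/3$ comes from the interaction between slow leakage and the finite VC dimension of balls.

## 2 Reading labels from predictions

Proposition 2 is proved in Appendix A.1, by arranging that a single unknown label decides the vote. For Theorem 4, the main observation is that a binary search supplies what is needed to continue it. Its sorted zeros and ones can be combined with a new point to present the rule with a label vector at which it is sensitive.

Fix a sound rule and $p\in(1/2,1)$. Define
$$K_t=\max\Big\{t,\max_{n<2^{t+3}}k_n\Big\},\qquad M_t=\Big\lceil\frac{2K_t}{1-p}\Big\rceil.$$
Then $tK_t^3=o(2^t)$ in cases (a) and (b), and $tK_t^2=o(2^t)$ in case (c).

Fix a large $t_0$. In each epoch $t\ge t_0-1$, the sampler plays a set of instances called *generation* $t$, and keeps a *record* of what it believes their labels to be.

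- The *initial* generations $t\in\{t_0-1,t_0\}$ have $2K_t$ points each. Half are recorded as 0 and half as 1, without evidence. All other rounds through epoch $t_0$ are *idle*, and the predictions up to then are ignored.
- Generation $t>t_0$ has $M_t$ points. The other instances in its epoch are *probes*, whose own labels will not matter.

Generation $t$ is *certified* if its record is correct and contains at least $K_t$ zeros and $K_t$ ones. If a completed record has too few of either, the sampler idles forever.

The next two lemmas provide the geometry, and are proved in Appendix A.2. All positions in them are computed from the records and the sampler's own choices.

**Lemma 7** (Euclidean probes). *In cases (a) and (b), the generations can be placed one point at a time, each point being recorded before the next is placed, so that:*

*(i) Some continuous $\eta$ equals the recorded label on the initial generations, and equals $p$ on later generations and all sufficiently late probes.*

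*(ii) Let $n$ be in epoch $t>t_0$. Suppose that earlier generations are certified and all records so far are correct. Then some probe has neighbor labels $0^{k_n}$. If a point with label $Y$ awaits its record, then for each $1\le j\le k_n$ some probe has neighbor labels $0^{j-1}\,Y\,1^{k_n-j}$. They appear in this order in case (b), and in some order in case (a).*

**Lemma 8** (Probes in Hilbert space). *There is a fixed compact $\mathcal H\subset\ell^2$ in which the generations can be placed, without waiting for records, so that (i) holds. Moreover, in any round $n$ of epoch $t>t_0$, every ordered list of $k_n$ distinct stored points from generations $t-1$ and $t$ is the neighbor list of some probe.*

**Lemma 9** (Reading a generation). *Let $t_0$ be large enough and $t>t_0$. Given that earlier generations are certified, the sampler can place and record generation $t$ in $o(2^t)$ rounds of epoch $t$, with probability at most $M_te^{-t}$ of any incorrect record.*

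*Proof in cases (a) and (b).* Call round $n$ *useful* if $\varphi_n(1^{k_n})-\varphi_n(0^{k_n})\ge1/2$. Soundness at 0 and 1 implies that useful rounds have density one. The sampler places and reads points only in useful rounds.

Write $v_j=0^j1^{k_n-j}$. In a useful round, telescoping gives an index $j$ with
$$\varphi_n(v_{j-1})-\varphi_n(v_j)\ge\frac1{2K_t}.$$
To read a label $Y$, play the probe from Lemma 7 with this $j$. The rule sees $v_j$ if $Y=0$ and $v_{j-1}$ if $Y=1$, up to an irrelevant reordering in case (a). So $\hat Y_n-\varphi_n(v_j)$ has mean zero if $Y=0$, and mean at least $1/(2K_t)$ if $Y=1$.

Average this statistic over $\tau=8tK_t^2$ useful rounds, and record 1 if the average exceeds $1/(4K_t)$. Given the past and $Y$, these predictions are independent. Hoeffding's inequality bounds the error probability by $\exp(-\tau/(8K_t^2))=e^{-t}$. Take a union bound over the first incorrect record. The generation uses $M_t(1+\tau)=O(tK_t^3)=o(2^t)$ rounds. $\square$

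Case (c) is proved in Appendix A.3.

*Proof of Theorem 4.* Take $\eta$ from Lemma 7 or 8, so that the initial generations are certified. In each later epoch, run Lemma 9 and spend every other round on a probe with neighbor labels $0^{k_n}$.

The labels of generation $t>t_0$ are independent $\mathrm{Ber}(p)$ bits, and each value has expected count at least $2K_t$. By the Chernoff bound, either count is below $K_t$ with total probability at most $2e^{-K_t/4}\le2e^{-t/4}$. Since $M_t\le2^t$ for large $t$, all generations are certified except with probability
$$\sum_{t>t_0}\big((2/e)^t+2e^{-t/4}\big)\le\delta,$$
provided $t_0$ is large.

On this event, all but $o(N)$ of the first $N$ rounds have $\eta(X_n)=p$ and neighbor labels $0^{k_n}$. Realize the predictions as $\mathbb 1\{U_n<\varphi_n(\cdot)\}$ with independent uniform $U_n$. Soundness and the strong law give $\sum_{n\le N}\mathbb 1\{U_n<\varphi_n(0^{k_n})\}=o(N)$ almost surely. So the learner predicts 0 in all but $o(N)$ rounds, while eventually $Y_n^*=1$.

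When $\eta\equiv p$, the finitely many initial records are correct with positive probability. Conditionally on that event, the same argument applies. $\square$

## 3 Conditional mean estimation in hindsight

For the upper bounds, condition on the sampler's private randomness, so that $X_n$ is a function of $\hat Y_{<n}$. Let $Q_n$ be the set of indices of its $k_n$ nearest neighbors, and define
$$\hat\eta_n=\frac1{k_n}\sum_{i\in Q_n}Y_i,\qquad\bar\eta_n=\frac1{k_n}\sum_{i\in Q_n}\eta(X_i).$$
Since $Q_n$ depends on the labels, we cannot apply martingale concentration in chronological order. Instead we reveal a stretch of predictions first, which fixes the instances, and reveal the labels afterward. In this order, the conditional mean of $Y_i$ is
$$\pi_{i,b}=\Pr\big(Y_i=1\mid Y_{<i},\hat Y_{\le b}\big),\qquad i\le b.$$

We allow the logistic vote to have *silent* rounds, in which it publishes a bit determined by earlier predictions. Whether a round is silent must also be determined by earlier predictions. Rounds with too few stored points are silent. The *exposure* of label $i$ by time $b$ is
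$$V_{i,b}=\sum_{m=i+1}^b\lambda_m^2\cdot\mathbb 1\{m\text{ is not silent and }i\in Q_m\}.$$

**Lemma 10** (Small exposure gives small bias). *Let $v>0$, and let $E$ be an event determined by $\hat Y_{\le i}$ on which $V_{i,b}\le v$ always holds. For $s\in(0,1)$,*
$$\Pr\big(E\text{ and }|\pi_{i,b}-\eta(X_i)|>s\big)\le2e^{-s^2/v}.$$

The proof is in Appendix B. Next, let $Q\subset\{a,\dots,b\}$ be determined by $\hat Y_{\le b}$. Applying Hoeffding's lemma to one label at a time gives, for all real $\theta$,
$$\mathbb E\Big[\exp\Big(\theta\sum_{i\in Q}(Y_i-\pi_{i,b})-\frac{\theta^2|Q|}8\Big)\,\Big|\,Y_{<a},\hat Y_{\le b}\Big]\le1.\tag{2}$$
If $|Q|\le k$, then taking $\theta=\pm4s$ gives
$$\Pr\Big(\Big|\sum_{i\in Q}(Y_i-\pi_{i,b})\Big|>sk\Big)\le2e^{-2s^2k}.\tag{3}$$

When $k_n$ is near $n^{1/3}$, the sampler has time to learn many labels outright, so their total exposure need not be small. We therefore cut time into blocks and control exposure only within each block. The proof concedes all labels of a block to the sampler when the block ends. By then their positions are fixed, and a Euclidean ball can select from them in only polynomially many ways.

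**Proposition 11** (Statistical convergence). *Consider the logistic vote. Let $n>k_n$, $s\in(0,1)$ and $v=s^2/(3\log n)$.*

*(a) If $\mathcal X\subset\mathbb R^d$ and $\Lambda_n=\sum_{m=2}^{n-1}\lambda_m^2$, then*
$$\Pr\big(|\hat\eta_n-\bar\eta_n|>2s\big)\le\frac2{n^2}+2\exp\Big((2d+3)\Big(1+\frac{\Lambda_n}v\Big)\log n-2s^2k_n\Big).$$

*(b) In any metric space, if $sk_n\ge1$ and $\sum_{sk_n<m<n}\lambda_m^2\le v$, then*
$$\Pr\big(|\hat\eta_n-\bar\eta_n|>3s\big)\le2n^{-2}+2e^{-2s^2k_n}.$$

*Proof.* (a) Partition $\{1,\dots,n-1\}$ from left to right into maximal blocks $J_r=\{a_r,\dots,b_r\}$ with $\sum_{a_r<m\le b_r}\lambda_m^2\le v$. For each block but the last, the sum over $a_r<m\le a_{r+1}$ exceeds $v$. Hence there are $R\le1+\Lambda_n/v$ blocks. For $i\in J_r$, write $\pi_i=\pi_{i,b_r}$. Lemma 10 gives
$$\Pr\big(\exists i<n:|\pi_i-\eta(X_i)|>s\big)\le2n^{-2}.\tag{4}$$

Let $\mathcal Q_r$ consist of the sets
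$$\{i\in J_r:X_i\in B\}\cup\{i\in J_r:i\le j,\ X_i\in B'\},$$
where $B$ is an open ball, $B'$ is a closed ball, and $j<n$. By the tie-breaking convention, $Q_n\cap J_r\in\mathcal Q_r$. The family $\mathcal Q_r$ is determined by $\hat Y_{\le b_r}$. Open balls and closed balls each have VC dimension $d+1$ (Dudley, 1979), so by Sauer's lemma each class cuts out at most $n^{d+1}$ subsets of $J_r$. Thus $|\mathcal Q_r|\le n^{2d+3}$. Define
$$Z_r=\max_{Q\in\mathcal Q_r}\exp\Big(\theta\sum_{i\in Q}(Y_i-\pi_i)-\frac{\theta^2|Q|}8\Big).$$
Bounding the maximum by a sum and using (2), we obtain $\mathbb E[Z_r\mid Y_{<a_r},\hat Y_{\le b_r}]\le n^{2d+3}$. The conditioning determines $Z_1,\dots,Z_{r-1}$. Therefore
$$\mathbb E\exp\Big(\theta\sum_{i\in Q_n}(Y_i-\pi_i)-\frac{\theta^2k_n}8\Big)\le\mathbb E\prod_{r=1}^RZ_r\le n^{(2d+3)R}.$$
Apply Markov's inequality with $\theta=\pm4s$, and combine with (4).

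(b) Indices $i\le sk_n$ contribute at most $s$ to $|\hat\eta_n-\bar\eta_n|$. Every other index has $V_{i,n-1}\le v$. So (4) holds for these indices with $\pi_i=\pi_{i,n-1}$. Apply (3) to $Q=\{i\in Q_n:i>sk_n\}$, which is determined by $\hat Y_{\le n-1}$. $\square$

## 4 Consistency of the logistic vote

Geometric convergence needs only compactness. Call round $n$ *$r$-sparse* if fewer than $k_n$ stored instances lie within distance $r$ of $X_n$.

**Lemma 12** (Geometric convergence). *Suppose that $U\subset\mathcal X$ is a union of $M$ sets of diameter at most $r$. In any stretch of rounds with no restart and with $k_n\le k$, at most $Mk$ rounds are $r$-sparse and have $X_n\in U$.*

*Proof.* Once one of the sets has been visited $k$ times, later visits to it are not $r$-sparse. $\square$

*Proof of Theorem 5.* Fix $s\in(0,1)$. We first check that the bounds in Proposition 11 are summable and that $\lambda_nk_n\to\infty$.

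In case (a), $\Lambda_n=O(n^{1/3}\log^{-4/3}n)$. The positive term in the exponent is then $O((n\log^2n)^{1/3})=o(k_n)$, and $\lambda_nk_n\to\infty$ by assumption.

In case (b), let $w_n=k_n/(\sqrt n\log n)\to\infty$. Then $\lambda_nk_n=\sqrt{w_n}$, and for large $n$,
$$\sum_{m>sk_n}\lambda_m^2\le\sum_{m>\sqrt n}\frac1{w_m\,m\log^2m}=o\Big(\frac1{\log n}\Big).$$

In both cases, the Borel–Cantelli lemma shows that almost surely $|\hat\eta_n-\bar\eta_n|\le3s$ for all large $n$.

Choose $r_s>0$ so that $\eta$ differs by at most $s$ between points within distance $r_s$. By Lemma 12, only $o(N)$ of the first $N$ rounds are $r_s$-sparse. So $|\hat\eta_n-\eta(X_n)|\le4s$ in all but $o(N)$ rounds. If also $|\eta(X_n)-1/2|>5s$, the conditional probability that $\hat Y_n\ne Y_n^*$ is at most $e^{-\lambda_nk_ns}\to0$. By the martingale law of large numbers, such rounds contribute $o(N)$ to the sum in (1). Each round with $|\eta(X_n)-1/2|\le5s$ contributes at most $10s$. Let $s\to0$ along a sequence. $\square$

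## 5 Consistency with restarts

With polylogarithmic $k_n$, the sampler may learn a great deal about labels in the region where $\eta$ is near $1/2$. We show that this knowledge cannot spread far in one epoch. Neighborhoods of tiny radius carry it only a tiny distance per round, and each label belongs to few neighborhoods of larger radius.

*Proof of Theorem 6.* Fix $s\in(0,1)$, take $r_s$ as above, and let $A=\{x:|\eta(x)-1/2|\le4s\}$. Distances to an empty set are infinite. Consider an epoch of length $N$ with parameters $k$ and $\lambda$. Condition on its past and renumber its rounds $1,\dots,N$. Put $r=N^{-2}$, and assume that $N$ is large enough that $3Nr\le r_s$. For $n>k$, let $R_n$ be the distance from $X_n$ to its $k$th neighbor. We say that:

- round $n>k$ is *safe* if $R_n\le r$ and $\rho(X_n,A)>3nr$;
- index $i<n$ is *sheltered at $n$* if $\rho(X_i,A)>(3n-1)r$;
- round $n>k$ is *clear* if $X_n\notin A$, $R_n\le r_s$, and all of $Q_n$ is sheltered at $n$.

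Every safe round is clear. So is every round with $R_n\le r_s$ and $|\eta(X_n)-1/2|>6s$, because its neighbors have $|\eta-1/2|>5s$ and so lie at distance at least $r_s$ from $A$.

Define an auxiliary learner that draws the logistic vote as usual, but publishes $Y_n^*$ instead in safe rounds. These rounds are silent. We analyze the process in which the sampler faces this learner.

*Bounding the exposure.* Let $i$ be sheltered at $n$, and suppose $i\in Q_m$ with $m<n$. If $R_m\le r$, then $\rho(X_m,A)>(3n-2)r>3mr$, so round $m$ is silent. Otherwise $2^jr<R_m\le2^{j+1}r$ for one of $O(\log N)$ values of $j$. Then round $m$ is $2^jr$-sparse, and $X_m$ lies within $2^{j+1}r$ of $X_i$. This ball is a union of $O_d(1)$ sets of diameter at most $2^jr$, so Lemma 12 allows $O_d(k)$ such rounds for each $j$. Hence
$$V_{i,n-1}\le v:=C\lambda^2k\log N,$$
where $C$ depends only on $\mathcal X$. Being sheltered at $n$ is determined by $X_i$, so Lemma 10 applies.

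*Votes in clear rounds.* By Lemma 10 and (3), the probability that round $n$ is clear and $|\hat\eta_n-\bar\eta_n|>2s$ is at most $2Ne^{-s^2/v}+2e^{-2s^2k}$. In any other clear round, $|\hat\eta_n-\eta(X_n)|\le3s$ and $|\eta(X_n)-1/2|>4s$. The vote then differs from $Y_n^*$ with probability at most $e^{-\lambda ks}$. Thus the vote equals $Y_n^*$ in every clear round, except with probability
$$N\big(2Ne^{-s^2/v}+2e^{-2s^2k}+e^{-\lambda ks}\big).$$
Both $1/v=\sqrt k/(C\log N)$ and $\lambda k=k^{1/4}$ are $\omega(\log N)$. So this probability is at most $1/N$ for large $N$.

*Returning to the real learner.* Drive both processes with the same uniform variables for labels and votes. On the event just described, the auxiliary learner never alters a vote, so the processes coincide. By Lemma 12, the epoch then contributes at most $12sN+O(k)$ to the sum in (1), with a constant depending on $s$. The exceptional probabilities are summable over epochs. The epochs meeting $\{1,\dots,n\}$ have total length at most $2n$, so the limit superior in (1) is almost surely at most $24s$. Let $s\to0$ along a sequence. $\square$

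## A Proofs for Section 2

### A.1 Proof of Proposition 2

Rescale to $\mathcal X=[0,10]$. Let $\eta=0$ on $[0,2.5]$, $\eta(3)=1$, and $\eta=0.52$ on $[3.5,10]$, with linear interpolation in between.

Since $k_n=o(n)$, infinitely many epochs have $k_{2^{t+1}}\le2k_{2^t}$. As $2^{1/100}<1.01$, each large such epoch contains a window of $\lfloor2^t/100\rfloor$ consecutive rounds in which $k\le k_n\le1.01k$, where $k$ is the value at the start of the window. Choose such windows $W_1,W_2,\dots$, starting late and spaced so widely that $k\ge100\max W_{m-1}$ in $W_m$. Outside the windows, play 10.

In $W_m$, set $\ell=4^{-m}$, $c=4+2\ell$ and $w=\frac12\ell\,3^{-\max W_m}$. The sampler proceeds as follows.

1. Play the point 0 for $2k$ rounds.
2. Let $G=(c,c+w)$ and repeat the following $\lfloor k/5\rfloor$ times.
   - Play the midpoint $z$ of $G$, which we call a search point.
   - While fewer than $\lceil k_n/2\rceil-1$ copies of the point 3 are stored, play 3.
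   - Play the probe $z'/2$, where $z'$ is halfway between $z$ and the right end of $G$.
   - Replace $G$ by its right half if the prediction at the probe is 0, and by its left half otherwise.
3. Play $c$ for $\lceil0.92k\rceil$ rounds.
4. In each remaining round $n$ of the window, play $c-\ell3^{-n}$.

Steps 1–3 take at most $4k=o(|W_m|)$ rounds. Points of $[4,10]$ played before this window all lie at or beyond $4+4\ell$.

We claim that each probe in step 2 reveals the label of $z$. Assume this for earlier probes in the window, so that the search points left of $z$ have label 0. The stored points at distance less than $z'/2$ from the probe are those in $(0,z')$. They are:

- at most $0.21k$ earlier probes, all with label 0;
- exactly $\lceil k_n/2\rceil-1\le0.505k$ copies of 3, all with label 1, where exactness uses that $k_n$ is non-decreasing;
- at most $0.2k$ search points, all with label 0 except possibly $z$.

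These number fewer than $k_n$, and the remaining neighbors are copies of 0. So the vote is 1 exactly when $z$ has label 1, as claimed.

In step 4, all of $[c,c+w]$ is within $1.5\ell3^{-n}$ of the instance, and every other stored point is at least $2\ell3^{-n}$ away. The neighbors are therefore the $k_n$ leftmost stored points of $[c,c+w]$. Their vote is 0 provided at least $0.09k$ search points have label 0 and fewer than $k/2$ copies of $c$ have label 1. These counts have means $0.096k+O(1)$ and $0.4784k+O(1)$. By Hoeffding's inequality, both conditions hold except with probability $e^{-\Omega(k)}$, which is summable over windows.

Almost surely, then, the average in (1) is at least $0.04/200-o(1)$ at the ends of the windows. Each window lies within one epoch and relies on no earlier data, so the proof also applies with restarts. $\square$

### A.2 Constructing the probes

*Proof of Lemma 7(a).* Work in a two-dimensional face of the cube, with idle point $(0,1)$. Generation $t$ lies in $I_t\times\{0\}$, where $I_t\subset(0,1)$ is an open interval of length at most $4^{-2^{t+2}}$. Its points are distinct, and its recorded zeros lie to the left of its recorded ones. Place the initial generations this way directly. Place later ones by bisection: play the midpoint of the current gap, then keep the right half after recording 0 and the left half after recording 1. Choose $I_{t+1}$ with closure inside the final gap of generation $t$.

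In round $n$ of epoch $t$, each required list of labels is carried by $k_n$ consecutive axis points in $I_{t-1}$. Indeed, generation $t-1$ has at least $k_n$ points of each label, and generation $t$ lies in its gap. Let $x$ be the midpoint between the first and last of these points, and play $(x,4^{-n})$.

The chosen points are strictly closer to this probe than all other axis points. Since $|I_{t-1}|\le4^{-n}$, they are within distance $2\cdot4^{-n}$. Every stored point off the axis has height at least $4^{-(n-1)}$, and so is at least $3\cdot4^{-n}$ away. This proves (ii).

For (i), let $\eta$ be a continuous function of the first coordinate that equals the recorded labels at the initial points and equals $p$ on the closure of $I_{t_0+1}$. From epoch $t_0+2$ on, all probes lie above this interval. $\square$

*Proof of Lemma 7(b).* Up to similarity, we may work in $[-1,1]^{10}$. Split $\mathbb R^{10}$ into coordinate blocks $E_0,E_1,E_2\cong\mathbb R^3$ and a last unit vector $h$, which is the idle point. Let $r_g=\frac12 4^{-2^{g+3}}$. Generation $g$ lies on the arc
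$$\{r_g(\cos\theta,\sin\theta,1):0<\theta<\pi\}\subset E_{g\bmod3}.$$
Its recorded zeros have smaller angles than its recorded ones. For $g>t_0$, this is achieved by a new bisection in $\theta$.

In round $n$ of epoch $t$, call generations $t-2,t-1,t$ *active*. Let $x_0\perp h$ have component $(0,0,r_g)$ in the block of each active generation $g$. Then $\|x_0\|<4^{-n}$. For $w\perp h$ and small $\epsilon>0$, play
$$x=x_0+4^{-n}h-\epsilon w.$$
Every generation point $u$ satisfies
$$\|x-u\|^2=\|x\|^2+\big(\|u\|^2-2\langle x_0,u\rangle\big)+2\epsilon\langle w,u\rangle.$$
The term in parentheses is zero if $u$ is active. If $u$ belongs to an older generation $g'$ sharing a block with the active generation $g$, it equals $2r_{g'}(r_{g'}-r_g)>0$. For small $\epsilon$, we have $\|x\|<2\cdot4^{-n}$, and the active points are within $2\cdot4^{-n}$ of $x$. Earlier probes and idle points are at least $3\cdot4^{-n}$ away, by their heights. Hence the active points come first in the ranking, in increasing order of the *score* $\langle w,u\rangle$.

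On each active generation separately, the score can be any function $a\cos\theta+b\sin\theta+c$. Let $\theta_*$ be the angle of the point awaiting its record. For a large constant $L$, use these scores:

- On generation $t$, use $L(1-\cos(\theta-\theta_*))$. This is 0 at $\theta_*$ and exceeds 1 at the other points.
- On generation $t-1$, use $L(\gamma-\cos\theta)$. Choose $\gamma$ so that this is negative at the $j-1$ smallest angles and, for large $L$, exceeds 1 at the others.
- On generation $t-2$, use $(2+\cos\theta)/4$. This lies in $(0,1)$ and ranks the largest angles first.

Since $K_{t-2},K_{t-1}\ge k_n$, the ranked labels are $0^{j-1}Y1^{k_n-j}$. To obtain $0^{k_n}$, make the score negative at exactly the $k_n$ smallest angles of generation $t-1$, and zero on the other two generations. This proves (ii).

The initial points have norm at least $\sqrt2\,r_{t_0}$. Later generations and all sufficiently late probes lie in the closed ball of radius $r_{t_0}$ about the origin. Set $\eta=p$ on that ball, assign the recorded labels to the initial points, and extend continuously by the Tietze theorem. This proves (i). $\square$

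*Proof of Lemma 8.* Let $(e_i)$ be the standard basis of $\ell^2$ and let $u_i=2^{-i}e_i$. For each $n$ and each ordered list $I=(i_1,\dots,i_k)$ of distinct integers in $[n/4,n)$, define
$$q_{n,I}=2^{1-n/4}e_n+\sum_{j=1}^k\frac12\Big(2^{-i_j}+\frac{2^{i_j}4^{-n}}j\Big)e_{i_j}.$$
The coefficient of $e_{i_j}$ lies in $[0,2^{-i_j}]$. Let $\mathcal H$ consist of 0 and all the $u_i$ and $q_{n,I}$. There are finitely many lists for each $n$, and the norms tend to zero. So $\mathcal H$ is compact and its nonzero points are isolated.

In a round $n$ that is idle or places a generation point, play $u_n$. Let $\eta$ equal the recorded labels on the initial generations and $p$ elsewhere. It is continuous, which gives (i).

In round $n$ of epoch $t$, the stored points of generations $t-1$ and $t$ have indices in $[n/4,n)$. For a list $I$ of these indices, play $q=q_{n,I}$. Then
$$\|q-u_{i_j}\|^2=\|q\|^2-4^{-n}/j,$$
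which increases with $j$ and is less than $\|q\|^2$. Every other stored $u_i$ is orthogonal to $q$, and so is farther than $\|q\|$ from it. Finally, let $q'$ be a probe from round $m<n$. Since $u_m$ was not played, $m\notin I$. Hence
$$2\langle q,q'\rangle\le2\sum_{i\ge m/4}4^{-i}\le\tfrac83\,4^{-m/4}<4\cdot4^{-m/4}\le\|q'\|^2,$$
and $q'$ is also farther than $\|q\|$ from $q$. $\square$

### A.3 Proof of Lemma 9 in case (c)

In round $n$, write $k=k_n$, which we may assume is at least 8, and let $m=\lfloor k/8\rfloor\ge k/16$. Let $\psi_n(j)$ be the average of $\varphi_n$ over vectors with $j$ ones. Call the round *useful* if
$$D_n:=\sum_{j\le k/4}\psi_n(j)+\sum_{j\ge3k/4}\big(1-\psi_n(j)\big)\le\frac m2.$$

*Useful rounds have density one.* The function $\binom kj u^j(1-u)^{k-j}$ has integral $1/(k+1)$ over $[0,1]$. At least half of this comes from $[0,1/2]$ when $j\le k/2$, and from $[1/2,1]$ when $j\ge k/2$. Therefore
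$$\frac{D_n}{2(k+1)}\le\int_0^{1/2}\mathbb E\varphi_n(Z_{n,u})\,du+\int_{1/2}^1\big(1-\mathbb E\varphi_n(Z_{n,u})\big)\,du.$$
By soundness and bounded convergence, the time averages of the right side tend to zero. The left side exceeds $1/128$ in every round that is not useful, which proves the claim.

*The probes.* Place generation $t$ in the first $M=M_t$ rounds of the epoch. In each of the next $\tau=2^{15}tM^2$ useful rounds, independently form a neighbor list as follows.

1. Select a uniformly random set of $m$ points from generation $t$. Include each selected point independently with probability $1/2$.
2. Draw independent uniform $c_1\in\{0,\dots,m-1\}$ and $c_2\in\{0,\dots,k-2m\}$. Include $c_1+c_2$ ones from generation $t-1$.
3. Fill the list to length $k$ with zeros from generation $t-1$, and put it in uniformly random order.

Play the corresponding probe from Lemma 8. If the included points of generation $t$ contain $j$ ones, the prediction has mean $g(j)=\mathbb E\,\psi_n(c_1+c_2+j)$. For $0\le j<m$, telescoping over $c_2$ gives
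$$g(j+1)-g(j)=\frac{\mathbb E\big[\psi_n(c_1+j+k-2m+1)-\psi_n(c_1+j)\big]}{k-2m+1}\ge\frac{1-D_n/m}{k-2m+1}\ge\frac1{2k}.$$
For the first inequality, note that the two arguments of $\psi_n$ are each uniform on $m$ values, lying in $[3k/4,k]$ and $[0,k/4]$ respectively.

*Decoding.* For a point $i$ of generation $t$, let $\zeta_{n,i}$ be $+1$ if it was included, $-1$ if it was selected but not included, and 0 otherwise. Let $S$ count the ones among the other included points of generation $t$. Given the labels,
$$\mathbb E[\zeta_{n,i}\hat Y_n]=\frac m{2M}\,\mathbb E\big[g(S+Y_i)-g(S)\bigm| i\text{ is selected}\big].$$
This is zero if $Y_i=0$, and at least $1/(64M)$ if $Y_i=1$. Record 1 if the average of $\zeta_{n,i}\hat Y_n$ over the $\tau$ rounds exceeds $1/(128M)$.

Given the labels, the terms are independent and lie in $[-1,1]$. By Hoeffding's inequality, each record is incorrect with probability at most $\exp(-\tau/(2^{15}M^2))=e^{-t}$. Take a union bound over the $M$ points. The same probes serve all of them, so the number of rounds used is $M+\tau=O(tK_t^2)=o(2^t)$. $\square$

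## B Proofs for Section 3

*Proof of Lemma 10.* If $v>2s$, the bound exceeds one, so assume $v\le2s$. Condition on a history $(Y_{<i},\hat Y_{\le i})$ in $E$. This fixes $X_i$. If $\eta(X_i)\in\{0,1\}$, then $\pi_{i,b}=\eta(X_i)$ and there is nothing to prove. Otherwise, let $P_y$ be the law of the continuation $(\hat Y_m,Y_m)_{i<m\le b}$ given this history and $Y_i=y$.

The predictions determine the instances, so the factors for later labels cancel in the likelihood ratio. Thus
$$\frac{dP_{1-y}}{dP_y}=\exp\Big(\sum_{m=i+1}^b\ell_m\Big),$$
where $\ell_m$ is the log-ratio of the two conditional probabilities of $\hat Y_m$.

Let $c_m=\lambda_m$ if round $m$ is not silent and $i\in Q_m$, and let $c_m=0$ otherwise. If $c_m=0$, then $\ell_m=0$. In the other case, flipping $Y_i$ changes the log-odds of $\hat Y_m$ by $c_m$ in absolute value. So, given the past, $\ell_m$ lies in an interval of length $c_m$, and $e^{\ell_m}$ has mean one under $P_y$. Jensen's inequality and Hoeffding's lemma then put the conditional mean of $\ell_m$ in $[-c_m^2/8,0]$. A second use of Hoeffding's lemma gives, for $|\theta|\ge1$,
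$$\mathbb E_y\big[e^{\theta\ell_m}\mid\text{past}\big]\le e^{(|\theta|+\theta^2)c_m^2/8}\le e^{\theta^2c_m^2/4}.$$
Each $c_m$ is determined by the past, and $\sum_mc_m^2=V_{i,b}\le v$. The resulting supermartingale yields $\mathbb E_y\exp(\theta\sum_m\ell_m)\le e^{\theta^2v/4}$.

Let $T=(\hat Y_{i+1},\dots,\hat Y_b)$, and let $L=P_{1-y}(T)/P_y(T)$ be the likelihood ratio of the predictions alone. Then $L=\mathbb E_y[\exp(\sum_m\ell_m)\mid T]$. The map $x\mapsto x^\theta$ is convex on $(0,\infty)$ for $|\theta|\ge1$, so $\mathbb E_yL^\theta\le e^{\theta^2v/4}$. Markov's inequality with $\theta=\pm2s/v$ gives
$$P_y\big(|\log L|>s\big)\le2e^{-s^2/v}.$$
By Bayes' rule, the log-odds of $\pi_{i,b}$ and $\eta(X_i)$ differ by $|\log L|$. Since $\sigma$ is 1-Lipschitz, $|\pi_{i,b}-\eta(X_i)|\le|\log L|$. Averaging over $y$ and over histories in $E$ proves the lemma. $\square$
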